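\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,natbib}
\usepackage[top=1in,bottom=1.3in,left=1.2in,right=1.2in]{geometry}

\def\var{\textup{var}}
\def\cov{\textup{cov}}
\def\corr{\textup{corr}}
\def\pr{\textup{pr}}
\def\diff{\,\textup{d}}
\def\cE{\mathcal{E}}
\def\RR{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Converse Theorems for Kernel Density Estimation\\ with a Random Walk Metropolis Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of a kernel density estimate computed from a Markov chain is inflated by the integrated autocorrelation time of the kernel. This factor is known to be bounded when the chain is reversible and geometrically ergodic. We ask, conversely, what the factor reveals about the chain. We answer for random walk Metropolis chains with arbitrary target densities on $\RR^d$, compactly supported kernels, and a class of proposals that includes the Gaussian. At the usual bandwidths, uniform boundedness of the factor is equivalent to geometric ergodicity when $d=1$, and in no higher dimension. This follows from an exact threshold that holds at every sample size and bandwidth. We also show that the averaged factor used in bandwidth selection controls the asymptotic variance of every bounded function of the chain, with constants that do not depend on the target. The bound is quadratic for $d=1$ and exponential for $d=2$. Both orders are attained, and no bound exists for $d\ge3$.
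\end{abstract}

\section{Introduction}

The effect of serial dependence on kernel density estimation has a long history. When the dependence is weak and pairs of observations have regular joint densities, the theory for independent data remains valid to first order \citep{HV,HLT}. Metropolis--Hastings output contains repeated values, and \citet{SR} showed that these change the leading term of the variance. \citet{KMJ} expressed the whole effect of dependence through the integrated autocorrelation time of the kernel, $\tau_n(K_{h,x})$, and built bandwidth selectors on its average over the evaluation point $x$. They proved that $\tau_n(K_{h,x})$ is bounded for a reversible, geometrically ergodic chain, and their proof gives a bound that is uniform in $n$, $h$ and $x$. \citet{AKW} give recent finite-sample risk bounds under geometric ergodicity.

In all of this work, a mixing assumption yields a conclusion about the density estimate. This paper studies the opposite direction. If the kernel has a short autocorrelation time everywhere, must the chain be geometrically ergodic? Does the factor used to select a bandwidth limit the Monte Carlo error of other summaries? These questions also bear on output analysis. \citet{Veh} recommend monitoring the effective sample size of small intervals, and \citet{FCS} ask for accurate probabilities of all sets. The second question asks whether the one guarantees the other.

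Existing converse results use much more information. A reversible chain has a spectral gap at $1$ if the autocorrelation times of \emph{all} square integrable functions are bounded \citep{RR08}. On a finite state space, the relaxation time is at most the \emph{sum} of the autocorrelation times of the states, by the eigentime identity \citep[Ch.~3]{AF}, but this sum grows with the size of the space. For random walk Metropolis chains, geometric ergodicity and bounds on the gap have been derived from the tail shape or the isoperimetry of the target \citep{MT,RT96,JH,ALPW}. Necessary conditions involve the tails and the acceptance probability \citep{RT96,JT,BJ,LZL}. We know of no earlier result that recovers geometric ergodicity, or a target-free variance bound, from kernel autocorrelation times.

Our approach is to compare the chain with its own proposal random walk. A slowly varying function of the chain can be multiplied by plane waves, or cut into translated windows, to produce many other slow functions. The kernel must then be at least as autocorrelated, somewhere, as it is under the proposal walk. The answer therefore depends on how often that walk returns to its starting point, and so on the dimension. The devices are borrowed from mathematical physics. Plane waves are used in this way by \citet{MW}, Jensen's inequality over a continuous family of vectors by \citet{Ber}, and averages over translated cutoffs by \citet{Lieb}. The resulting threshold resembles the local gap criterion of \citet{Kna} for spin chains.

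Section~\ref{sec:back} gives the setting. Section~\ref{sec:ge} treats geometric ergodicity, and Section~\ref{sec:other} bounds the error of other summaries. Section~\ref{sec:ex} gives examples that show the limits of the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in two appendices.

\section{Background}\label{sec:back}

\subsection{Basic setting for the chain and the kernel}

Let $f$ be any probability density on $\RR^d$, and let $\{Y_t\}$ be the stationary random walk Metropolis chain with target $f$ and increment density $q$. The density of an accepted move and the acceptance probability are
\[
p(y,z)=q(z-y)\min\{1,f(z)/f(y)\},\qquad a(y)=\int p(y,z)\diff z .
\]
Write $a_*$ for the essential infimum of $a$ under $f$. Means, variances and covariances of functions are taken under $f$. We call the chain geometrically ergodic if, for some $\rho<1$ and $f$-almost every starting point, its total variation distance from $f$ after $t$ steps is $O(\rho^t)$.

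The density estimate is $\hat f_h(x)=n^{-1}\sum_{t=1}^nK_{h,x}(Y_t)$, where $K_{h,x}(y)=K_h(x-y)$ and $K_h(y)=h^{-d}K(y/h)$. Its mean is $f_h=K_h*f$. We use the following conditions, none of which involves the target.

\begin{condition}\label{c:K}
$K$ is a bounded symmetric probability density that vanishes outside the unit ball.
\end{condition}
\begin{condition}\label{c:q}
$q$ is bounded and is a scale mixture of the densities $\textup{N}(0,\sigma^2I)$, $\sigma>0$.
\end{condition}
\begin{condition}\label{c:var}
$\int|z|^2q(z)\diff z<\infty$.
\end{condition}
Condition~\ref{c:q} covers Gaussian and Student proposals. The Gaussian kernel is treated separately in Theorems~\ref{t:marg}, \ref{t:gauss} and \ref{t:stair}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$, $q$ and $d$, and $\asymp$ means equality up to such constants.

For $g\in L^2(f)$ and $n\in\{1,2,\ldots,\infty\}$, put
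\[
\tau_n(g)=1+2\sum_{1\le t<n}\Bigl(1-\frac tn\Bigr)\corr\{g(Y_0),g(Y_t)\},\qquad v_n(g)=\var(g)\,\tau_n(g),
\]
with $\tau_n(g)=1$ for constant $g$. The mean of $g(Y_1),\ldots,g(Y_n)$ has variance $v_n(g)/n$, and $v_\infty(g)$ is the asymptotic variance. Under Condition~\ref{c:q} all the correlations are nonnegative, so $\tau_n(g)$ increases to $\tau_\infty(g)$. We study
\[
\tau_n^*(h)=\sup_x\tau_n(K_{h,x}),\qquad \zeta(h)=\int\tau_\infty(K_{h,x})f_h(x)\diff x .
\]
The selectors of \citet{KMJ} multiply the usual variance term by $\int\tau_n(K_{h,x})\hat f_h(x)\diff x$. The expectation of this factor increases to $\zeta(h)$ with $n$.

\subsection{Autocorrelation time under a flat target}

If the target were flat, every proposal would be accepted. The autocorrelation time of the kernel would then be
\begin{equation}\label{e:flat}
\tau_n^0(h)=1+2\sum_{1\le t<n}\Bigl(1-\frac tn\Bigr)\frac{\int K_h\,(q^{*t}*K_h)}{\int K_h^2},
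\end{equation}
where $q^{*t}$ is the $t$-fold convolution of $q$. This benchmark can be computed without knowing $f$. Let $\varphi$ be the characteristic function of $q$.

\begin{theorem}\label{t:flat}
Suppose that Condition~\ref{c:q} holds and that $K$ satisfies Condition~\ref{c:K} or is Gaussian. Then, for $h\le1$ and $n\le\infty$,
\[
\tau_n^0(h)\asymp1+h^d\int_{|\xi|\le1}\frac{\diff\xi}{1-\varphi(\xi)+1/n}.
\]
Under Condition~\ref{c:var} this is of order $1+hn^{1/2}$ for $d=1$, of order $1+h^2\log n$ for $d=2$, and of order $1$ for $d\ge3$.
\end{theorem}

\section{Geometric ergodicity and the autocorrelation time of the kernel}\label{sec:ge}

\subsection{An exact threshold}

The first result shows that the benchmark \eqref{e:flat} is exactly the level below which kernel autocorrelation times imply geometric ergodicity.

\begin{theorem}\label{t:thr}
Suppose that Conditions~\ref{c:K} and \ref{c:q} hold. Let $\mathcal N$ be the set of targets for which $a_*>0$ and the chain is not geometrically ergodic. Then every $f\in\mathcal N$ satisfies
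\begin{equation}\label{e:thr}
\tau_n^*(h)\ge\tau_n^0(h)\qquad(1\le n\le\infty,\ h>0).
\end{equation}
For every finite $n$ and every $h>0$, the infimum of $\tau_n^*(h)$ over $f\in\mathcal N$ equals $\tau_n^0(h)$.
\end{theorem}

Thus, when $a_*>0$, it suffices that $\tau_n^*(h)<\tau_n^0(h)$ for one sample size and one bandwidth. The condition $a_*>0$ is necessary for geometric ergodicity \citep{RT96}. It can itself be read from the kernel, since Lemma~\ref{l:small} in Appendix~1 shows that it holds whenever $\tau_n^*(h)$ stays bounded as $n\to\infty$ and $h\to0$.

\subsection{Bandwidths that tend to zero}

We can now say exactly when the boundedness theorem of \citet[\S3.1]{KMJ} has a converse.

\begin{theorem}\label{t:seq}
Suppose that Conditions~\ref{c:K} and \ref{c:q} hold, and let $h_n\to0$. The following are equivalent.

(a) For every target, $\tau_n^*(h_n)=O(1)$ if and only if the chain is geometrically ergodic.

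(b) The sequence $\tau_n^0(h_n)$ is unbounded.

\noindent Moreover, there is a target with Lipschitz log density whose chain is not geometrically ergodic, but satisfies $\tau_n^*(h)\le C\tau_n^0(h)$ for all $n\le\infty$ and $h\le1$.
\end{theorem}

Theorem~\ref{t:flat} makes (b) explicit.

\begin{corollary}\label{cor:seq}
Under Conditions~\ref{c:K}--\ref{c:var}, statement (a) holds if and only if either $d=1$ and $nh_n^2$ is unbounded, or $d=2$ and $h_n^2\log n$ is unbounded. For bandwidths of the usual order $n^{-1/(d+4)}$, it holds if and only if $d=1$.
\end{corollary}

The same proof applies with $n=\infty$. The condition $\sup_{h\le1}\tau_\infty^*(h)<\infty$ implies geometric ergodicity for all targets exactly when $\int_{|\xi|\le1}\{1-\varphi(\xi)\}^{-1}\diff\xi=\infty$. This is the criterion of \citet{CF} for recurrence of the proposal walk.

\subsection{Marginal densities and the Gaussian kernel}

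In applications the chain is often high-dimensional, while the density estimate concerns one or two coordinates. The threshold still detects heavy tails in those coordinates.

\begin{theorem}\label{t:marg}
Let the chain run on $\RR^D$ with a proposal satisfying Condition~\ref{c:q}. Apply the kernel to the first $d\le D$ coordinates, and compute $\tau_n^0(h)$ from the corresponding marginal of $q$. Suppose that $K$ satisfies Condition~\ref{c:K} or is Gaussian. If the norm of these coordinates has no finite exponential moment under $f$, then \eqref{e:thr} holds.
\end{theorem}

Take a Gaussian proposal, a univariate marginal with such tails, and $h$ of order $n^{-1/5}$. Then $\tau_n^*(h)$ grows at least as fast as $n^{3/10}$, which is of order $h^{-3/2}$. Hence the pointwise bound $O(h^{-\delta/(2+\delta)})$ stated for Harris ergodic chains by \citet[\S3.1]{KMJ} cannot hold uniformly in $x$.

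The full threshold extends to the Gaussian kernel under a condition on the target. Theorem~\ref{t:stair} below shows that some condition is needed.

\begin{theorem}\label{t:gauss}
Suppose that Condition~\ref{c:q} holds, $K$ is Gaussian and $\log f$ is Lipschitz on $\RR^d$. If the chain is not geometrically ergodic, then \eqref{e:thr} holds.
\end{theorem}

\section{Monte Carlo error of other summaries}\label{sec:other}

The supremum $\tau_n^*(h)$ may be determined far out in the tails. The average $\zeta(h)$ gives little weight to those regions, yet it controls every bounded summary of the chain. Put
\[
\Phi_1(s)=Cs^2,\qquad\Phi_2(s)=\exp(Cs)\qquad(s\ge1).
\]

\begin{theorem}\label{t:quant}
Suppose that Conditions~\ref{c:K}--\ref{c:var} hold and $d\le2$. There is a constant $C$ such that, for every target and every $h\le1$,
\begin{align}
\sup_{|g|\le1}v_\infty(g)&\le\Phi_d\{h^{-d}\zeta(h)\}+Ch^{-d}E(1/a),\label{e:qa}\\
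\sup_{g\in L^2(f)}\tau_\infty(g)&\le\Phi_d\{h^{-d}\tau_\infty^*(h)\}+Ca_*^{-2}.\label{e:qb}
\end{align}
\end{theorem}

The acceptance terms are in turn bounded by kernel autocorrelation times at small bandwidths. This gives bounds in terms of the kernel alone.

\begin{corollary}\label{cor:quant}
Under the conditions of Theorem~\ref{t:quant}, every target satisfies
\[
\sup_{|g|\le1}v_\infty(g)\le\Phi_d\Bigl\{\sup_{h\le1}\zeta(h)\Bigr\},\qquad
\sup_{g\in L^2(f)}\tau_\infty(g)\le\Phi_d\Bigl\{\sup_{h\le1}\tau_\infty^*(h)\Bigr\}.
\]
\end{corollary}

For example, let $d=1$ and suppose that $\zeta(h)\le Z$ for $h\le1$. Then the sample proportion of every measurable set has variance at most $CZ^2/n$, for every $n$. This does not require geometric ergodicity, and the constant does not depend on the modes, the spread or the smoothness of the target.

\section{Examples}\label{sec:ex}

The first example shows that the dependence on the dimension in Section~\ref{sec:other} cannot be improved, even for log-concave targets.

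\begin{theorem}\label{t:sharp}
Suppose that Conditions~\ref{c:K}--\ref{c:var} hold. For $L\ge2$, let $f(y)\propto\exp(-\sum_i|y_i|/L)$ and $g(y)=\sin(y_1/L)$. Then $a_*\ge c$ and $\tau_\infty(g)\ge v_\infty(g)\ge cL^2$, whereas for all $h\le1$
\[
\zeta(h)\le\tau_\infty^*(h)\le
\begin{cases}C(1+hL),&d=1,\\ C(1+h^2\log L),&d=2,\\ C,&d\ge3.\end{cases}
\]
\end{theorem}

Letting $L\to\infty$ shows that $\Phi_1$ and $\Phi_2$ are optimal apart from the value of $C$. For $d\ge3$, neither inequality of Corollary~\ref{cor:quant} holds with any finite increasing function $\Phi_d$.

The second example shows that compact support of the kernel cannot simply be dropped. The tail of a Gaussian kernel can pick up more mass from a distant region than its centre does from a region where the chain is slow.

\begin{theorem}\label{t:stair}
Let $d=1$, let $K$ be Gaussian, and suppose that Condition~\ref{c:q} holds. There is a decreasing density on $[0,\infty)$ for which $a_*>0$ and $\sup_{h\le1}\tau_\infty^*(h)<\infty$, although the chain is not geometrically ergodic.
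\end{theorem}

\section{Discussion}\label{sec:disc}

The autocorrelation time of the kernel was introduced to correct a bandwidth. For a univariate random walk Metropolis chain it also determines the largest autocorrelation time over all functions, up to a square. In two dimensions it does so only up to an exponential. In three or more, a joint density estimate at bandwidths no larger than the proposal scale can have bounded variance inflation everywhere while the chain mixes arbitrarily slowly.

The results concern population autocorrelations. An estimate from one run cannot reflect a mode that the run has not visited, so they do not by themselves give a convergence test. The comparison with a flat target uses the random walk form of the proposal, and we make no claim for Gibbs or gradient-based samplers.

\appendix
\section*{Appendix 1}

This appendix collects the facts about the chain that are used in Appendix~2. Condition~\ref{c:q} is assumed throughout. Write $k=K_h$, $k_x=K_{h,x}$ and $\kappa=\int k^2$, and let $\tilde k$ be the Fourier transform of $k$. Let $P$ be the transition operator on $L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$. Define
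\begin{gather*}
\Gamma_u(y)=\int\{u(y)-u(z)\}^2p(y,z)\diff z,\\
\cE(u)=\langle u,(I-P)u\rangle=\tfrac12E(\Gamma_u)=\tfrac12\iint\{u(y)-u(z)\}^2q(y-z)\min\{f(y),f(z)\}\diff y\diff z,\\
\cE_0(\psi)=\tfrac12\iint\{\psi(y)-\psi(z)\}^2q(y-z)\diff y\diff z=(2\pi)^{-d}\int(1-\varphi)|\tilde\psi|^2 .
\end{gather*}
The spectral gap is $\gamma=\inf_u\cE(u)/\var(u)$. Since $q>0$, the chain is irreducible and aperiodic, and $\cE(u)=0$ only for constant $u$. We call $u$ standardized if $E(u)=0$ and $E(u^2)=1$.

\begin{theorem}\label{t:RR} \textup{\citep[Thm 2.1]{RR97}, \citep{RT01}}
An irreducible, aperiodic, reversible chain is geometrically ergodic if and only if $P$ has norm less than one on the mean-zero functions in $L^2(f)$.
\end{theorem}

As in \citet[Lemma 3.1]{Bax}, $P$ is nonnegative definite. Indeed $\varphi\ge0$, and with $u_s=u1_{\{f>s\}}$,
\[
\langle u,Pu\rangle=E\{(1-a)u^2\}+\int_0^\infty\!\!\iint q(y-z)u_s(y)u_s(z)\diff y\diff z\diff s\ge0 .
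\]
Hence geometric ergodicity is equivalent to $\gamma>0$.

Let $F_n(\lambda)=1+2\sum_{1\le t<n}(1-t/n)\lambda^t$, which is convex and increasing on $[0,1]$. Then $v_n(g)$ is the integral of $F_n$ against the spectral measure of $g-E(g)$, so $\tau_n(g)\le2/\gamma-1$. By Plancherel's theorem,
\begin{equation}\label{e:flatF}
\kappa\tau_n^0(h)=(2\pi)^{-d}\int F_n\{\varphi(\xi)\}|\tilde k(\xi)|^2\diff\xi .
\end{equation}

\begin{lemma}\label{l:spec}
For $0\le\lambda<1$ and $n\le\infty$, we have $1/2\le(1-\lambda+1/n)F_n(\lambda)\le3$. Also
\begin{equation}\label{e:var}
v_n(g)\le3\sup_w\frac{\cov(g,w)^2}{\cE(w)+\var(w)/n},\qquad \cov(g,w)^2\le v_\infty(g)\cE(w).
\end{equation}
\end{lemma}

\pf{Proof.} For $n=\infty$ we have $(1-\lambda)F_\infty(\lambda)=1+\lambda$. For finite $n$, the upper bound follows from $F_n(\lambda)\le\min\{n,2/(1-\lambda)\}$. With $m=\lfloor n/2\rfloor+1$ we have $F_n(\lambda)\ge\sum_{0\le t<m}\lambda^t\ge(1-\lambda+1/m)^{-1}$, which gives the lower bound. By the spectral theorem, the supremum in \eqref{e:var} is the integral of $(1-\lambda+1/n)^{-1}$ against the spectral measure of $g-E(g)$. Both inequalities follow. \done

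The next lemma is a one-sided form of the variance formula of \citet{SR}, with no regularity assumptions on the target.

\begin{lemma}\label{l:small}
Under Condition~\ref{c:K}, for $f$-almost every $x$, $\liminf\tau_n(K_{h,x})\ge2/a(x)-1$ as $h\to0$ with $n\to\infty$ or $n=\infty$.
\end{lemma}

\pf{Proof.} The lag-one autocovariance of $k_x$ is at least $E\{(1-a)k_x^2\}-f_h(x)^2$. Let $x$ be a Lebesgue point of $f$ and $af$ with $f(x)>0$. As $h\to0$, we have $\kappa\to\infty$, $f_h(x)\to f(x)$, $E(k_x^2)/\kappa\to f(x)$ and $E(ak_x^2)/\kappa\to a(x)f(x)$. The lag-one autocorrelation $\rho$ therefore has lower limit at least $1-a(x)$. Jensen's inequality gives $\tau_n(k_x)\ge F_m(\rho)$ for each fixed $m\le n$. Finally, $F_m\{1-a(x)\}\to2/a(x)-1$ as $m\to\infty$. \done

Define the local mean $A_x(u)=E(k_xu)/f_h(x)$, with the value zero where $f_h(x)=0$.

\begin{lemma}\label{l:local}
Let $q_r(z)=\inf_{|z'|\le r}q(z+z')$ and $M_r=\int q^2/q_r$. Then $M_r<\infty$ for all $r>0$. If Condition~\ref{c:K} holds and $a_*>0$, then
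\[
\int E[k_x\{u-A_x(u)\}^2]\diff x\le2M_{2h}\,a_*^{-2}\cE(u)\qquad\{u\in L^2(f)\}.
\]
\end{lemma}

\pf{Proof.} Write $q=\int\phi_\sigma\,G(\textup{d}\sigma)$, where $\phi_\sigma$ is the $\textup{N}(0,\sigma^2I)$ density. Choose $0<\sigma_0<\sigma_1$ with $G[\sigma_0,\sigma_1]>0$, and let $q^+$ be the part of the mixture with $\sigma\ge\sigma_0$. For $|z|\ge d^{1/2}\sigma_1$, $\phi_\sigma(z)$ increases in $\sigma\le\sigma_1$. Since $q$ is bounded, it follows that $q\le Cq^+$ everywhere. The Cauchy--Schwarz inequality over $\sigma$ now gives
\[
M_r\le C\int_{\sigma\ge\sigma_0}\int\phi_\sigma(z)\exp\Bigl(\frac{2r|z|+r^2}{2\sigma^2}\Bigr)\diff z\,G(\textup{d}\sigma)<\infty .
\]

Fix $x$ with $f_h(x)>0$, and let $H=\{y:|y-x|\le h,\ f(y)>0,\ a(y)\ge a_*\}$. Take $y'\in H$. For every $y\in H$ with $f(y)\le f(y')$,
\[
p(y,z)\ge\nu(z)=q_{2h}(z-y')\min\{1,f(z)/f(y')\}.
\]
By the Cauchy--Schwarz inequality, $a_*^2\le a(y')^2\le M_{2h}\int\nu$. If $b$ is the mean of $u$ under the density proportional to $\nu$, then $\Gamma_u(y)\ge\{u(y)-b\}^2\int\nu$ for these $y$. Hence
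\[
\inf_bE\{k_x(u-b)^21_{\{f\le f(y')\}}\}\le M_{2h}\,a_*^{-2}E(k_x\Gamma_u).
\]
Let $f(y')$ increase to $\sup_Hf$, or take a maximizer if there is one. The left side is a continuous function of three truncated moments, and so tends to $E[k_x\{u-A_x(u)\}^2]$. Integration over $x$ completes the proof. \done

The next two lemmas allow the setting of Theorem~\ref{t:marg}. There, functions on $\RR^d$ act on the first $d$ coordinates, and $\varphi$ refers to the marginal of $q$.

\begin{lemma}\label{l:wave}
Let $K$ be any bounded symmetric density, and fix $h$. Suppose that there are standardized functions $u_j$, and measurable functions $U_j$ on $\RR^d$, such that
\[
\cE(u_j)\to0,\qquad\Delta_j=\int E[k_x^2\{u_j-U_j(x)\}^2]\diff x\to0 .
\]
Then $\tau_n^*(h)\ge\tau_n^0(h)$ for all $n\le\infty$.
\end{lemma}

\pf{Proof.} By monotonicity in $n$, we may take $n$ finite. For complex $g$ put $Q(g)=\langle g,F_n(P)g\rangle$, and let $e_\xi(y)=\exp(i\xi\cdot y)$. For standardized $u$,
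\begin{align*}
\langle ue_\xi,(I-P)(ue_\xi)\rangle&=\cE(u)+E\bigl(u(Y_0)u(Y_1)[1-\cos\{\xi\cdot(Y_1-Y_0)\}]\bigr)\\
&\le\cE(u)+1-\varphi(\xi).
\end{align*}
Here we used $2u(Y_0)u(Y_1)\le u(Y_0)^2+u(Y_1)^2$, reversibility, and $p(y,z)\le q(z-y)$. The spectral measure of $ue_\xi$ is thus a probability measure on $[0,1]$ with mean at least $\varphi(\xi)-\cE(u)$. By Jensen's inequality, $Q(ue_\xi)\ge F_n[\{\varphi(\xi)-\cE(u)\}_+]$.

For all $y$ and $z$, $\int k_x(y)k_x(z)\diff x=(2\pi)^{-d}\int|\tilde k(\xi)|^2e_\xi(y-z)\diff\xi$. Applying this identity at each lag gives
\[
\int Q(uk_x)\diff x=(2\pi)^{-d}\int Q(ue_\xi)|\tilde k(\xi)|^2\diff\xi .
\]
By \eqref{e:flatF} and Fatou's lemma, $\liminf_j\int Q(u_jk_x)\diff x\ge\kappa\tau_n^0(h)$.

For real $g$ we have $Q(g)=v_n(g)+n\{E(g)\}^2$. Any weak limit point $u$ of $(u_j)$ has $\cE(u)=0$ and mean zero, so $u_j\to0$ weakly. Therefore $\{E(u_jk_x)\}^2\to0$ for each $x$, and this sequence is dominated by the integrable function $E(k_x^2)$. It follows that
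\begin{equation}\label{e:low}
\liminf_j\int v_n(u_jk_x)\diff x\ge\kappa\tau_n^0(h).
\end{equation}
On the other hand, $v_n^{1/2}$ is a seminorm, $v_n(g)\le nE(g^2)$, and $\int E(u_j^2k_x^2)\diff x=\kappa$. Two uses of the triangle inequality give
\begin{align*}
\Bigl\{\int v_n(u_jk_x)\diff x\Bigr\}^{1/2}&\le\Bigl\{\tau_n^*(h)\int U_j(x)^2E(k_x^2)\diff x\Bigr\}^{1/2}+(n\Delta_j)^{1/2}\\
&\le\tau_n^*(h)^{1/2}(\kappa^{1/2}+\Delta_j^{1/2})+(n\Delta_j)^{1/2}.
\end{align*}
Let $j\to\infty$ and compare with \eqref{e:low}. \done

\begin{lemma}\label{l:tail}
Under the assumptions of Theorem~\ref{t:marg}, the hypotheses of Lemma~\ref{l:wave} hold for every $h$. In particular, $\gamma=0$.
\end{lemma}

\pf{Proof.} For $y\in\RR^d$ let $g(y)=\exp\{\epsilon\min(|y|,r)\}$. The difference $|g(y)-g(z)|$ is bounded both by $\min(1,\epsilon|y-z|)\max\{g(y),g(z)\}$ and by $(e^{\epsilon|y-z|}-1)g(y)$. Thus
\[
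\frac{\cE(g)}{E(g^2)}\le\int\min(1,\epsilon^2|z|^2)q(z)\diff z,\qquad
\frac{\int E[k_x^2\{g-g(x)\}^2]\diff x}{E(g^2)}\le\int k(z)^2(e^{\epsilon|z|}-1)^2\diff z .
\]
Both bounds tend to zero with $\epsilon$ and do not involve $r$. For fixed $\epsilon$, $E(g^2)\to\infty$ as $r\to\infty$. For every $s$ we also have $E(g)\le e^{\epsilon s}+\{E(g^2)E(1_{\{|y|>s\}})\}^{1/2}$. Hence $r$ can be chosen so that $\var(g)\ge E(g^2)/2$. Take $\epsilon=1/j$, and let $u_j=U_j$ be the standardized version of $g$. \done

The last lemma reverses the comparison with the flat target. For $f=e^{-V}$, put
\[
\omega(s)=(1-e^{-|s|/2})^2,\qquad\Theta(y)=\int\omega\{V(y+z)-V(y)\}q(z)\diff z .
\]

\begin{lemma}\label{l:up}
Suppose that Condition~\ref{c:K} holds, that $V$ is Lipschitz with constant $b_1$, and that $E(\Theta w^2)\le b_2\cE(w)$ for all mean-zero $w\in L^2(f)$. Let $m=\min(n,\lceil1/\gamma\rceil)\le\infty$. Then $\tau_n^*(h)\le C\tau_m^0(h)$ for $h\le1$, where $C$ depends only on $b_1$ and $b_2$.
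\end{lemma}

\pf{Proof.} Let $E(w)=0$ and $\psi=wf^{1/2}$. If $f(z)\le f(y)$, then
\[
\psi(y)-\psi(z)=f(z)^{1/2}\{w(y)-w(z)\}+\psi(y)\,\omega\{V(z)-V(y)\}^{1/2}.
\]
Hence $\cE_0(|\psi|)\le\cE_0(\psi)\le2\cE(w)+2E(\Theta w^2)\le C\cE(w)$. Since $1/m\le\gamma+1/n$, we also have $m^{-1}\int\psi^2\le\cE(w)+\var(w)/n$. The Cauchy--Schwarz inequality in the Fourier domain, Lemma~\ref{l:spec} and \eqref{e:flatF} give
\begin{align*}
\cov(k_x,w)^2\le e^{b_1}f(x)\Bigl(\int k_x|\psi|\Bigr)^2&\le2e^{b_1}f(x)\kappa\tau_m^0(h)\Bigl\{\cE_0(|\psi|)+\frac1m\int\psi^2\Bigr\}\\
&\le Cf(x)\kappa\tau_m^0(h)\{\cE(w)+\var(w)/n\}.
\end{align*}
By \eqref{e:var}, $v_n(k_x)\le Cf(x)\kappa\tau_m^0(h)$. Comparison with an adjacent ball shows that every unit ball has probability at most $(1+e^{-2b_1})^{-1}$. Therefore $\var(k_x)\ge cE(k_x^2)\ge ce^{-b_1}f(x)\kappa$, with $c$ depending only on $b_1$. \done

\section*{Appendix 2}

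This appendix proves the results stated in Sections~\ref{sec:back}--\ref{sec:ex}.

\pf{Proof of Theorem~\ref{t:flat}.} In \eqref{e:flatF}, Lemma~\ref{l:spec} allows us to replace $F_n(\varphi)$ by $(1-\varphi+1/n)^{-1}$. On $|\xi|>1$, $1-\varphi$ is bounded away from zero, so this region contributes at most $C$ to $\tau_n^0(h)$. On $|\xi|\le1$ we have $1/2\le\tilde k(\xi)\le1$. The first claim follows because $\kappa\asymp h^{-d}$ and $\tau_n^0(h)\ge1$. Under Condition~\ref{c:var}, $1-\varphi(\xi)\asymp|\xi|^2$ for $|\xi|\le1$, which gives the second. \done

\pf{Proof of Theorem~\ref{t:thr}.} If $f\in\mathcal N$, then $\gamma=0$, so there are standardized $u_j$ with $\cE(u_j)\to0$. Put $U_j(x)=A_x(u_j)$. Since $k_x^2\le\|k\|_\infty k_x$, Lemma~\ref{l:local} gives $\Delta_j\to0$. Lemma~\ref{l:wave} now gives \eqref{e:thr}.

For the last statement, take $f(y)\propto(1+|y|/L)^{-d-1}$ and let $L\to\infty$. The Lipschitz constant of $\log f$ tends to zero, so $a_*\to1$, and $f\in\mathcal N$ by Lemma~\ref{l:tail}. For fixed $t$, the probability of any rejection in $t$ steps tends to zero uniformly in the starting point. Also $f(y)/f(x)\to1$ uniformly over $|y-x|\le h$, and $\sup f\to0$. Thus, for each $t\ge0$ and uniformly in $x$,
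\[
\cov\{k_x(Y_0),k_x(Y_t)\}/f(x)\to\int k\,(q^{*t}*k).
\]
Hence $\tau_n^*(h)\to\tau_n^0(h)$ for finite $n$. \done

\pf{Proof of Theorem~\ref{t:seq}.} Geometric ergodicity gives $\tau_n^*(h)\le2/\gamma-1$. Conversely, suppose that (b) holds and $\tau_n^*(h_n)=O(1)$. Lemma~\ref{l:small} gives $a_*>0$, and \eqref{e:thr} fails for some $n$. The chain is therefore geometrically ergodic, so (b) implies (a). The target in the last statement shows that (a) implies (b), and it remains to construct it.

For $r>0$ define
\[
\delta(r)=\min\Bigl\{1,\ r^{-1/2}+\int_{|z|>r^{1/4}}q(z)\diff z\Bigr\},\qquad\epsilon(r)=\frac1r\int_0^r\delta(s)^{1/4}\diff s .
\]
Both functions decrease to zero, $\delta^{1/4}\le\epsilon\le1$, and $|\epsilon'(r)|\le1/r$. Let $f=e^{-V}$, where $V(y)=\int_0^{|y|}\epsilon(s)\diff s$ plus a normalizing constant. Since $\epsilon(r)\ge r^{-1/8}$ for $r\ge1$, this defines a density with moments of all orders. The function $V$ is Lipschitz with constant one. Since $V(y)=o(|y|)$, Lemma~\ref{l:tail} gives $\gamma=0$. It suffices to verify the remaining hypothesis of Lemma~\ref{l:up}.

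Put $\chi(s)=\min(1,e^{-s})-e^{-|s|/2}$ and $W(y)=\int\chi\{V(y+z)-V(y)\}q(z)\diff z$. With $\psi=wf^{1/2}$, the bound $2\psi(y)\psi(z)\le\psi(y)^2+\psi(z)^2$ gives
\begin{equation}\label{e:ground}
\cE(w)=E(aw^2)-\iint q(y-z)e^{-|V(y)-V(z)|/2}\psi(y)\psi(z)\diff y\diff z\ge E(Ww^2).
\end{equation}
The Hessian of $V$ at $y$ has norm at most $1/|y|$. So, as $r=|y|\to\infty$,
\[
V(y+z)-V(y)=\epsilon(r)\,z\cdot y/r+O(r^{-1/2})\qquad(|z|\le r^{1/4}).
\]
The functions $\chi$ and $\omega$ are bounded and Lipschitz, and $\chi(s)+\chi(-s)=\omega(s)$. By the spherical symmetry of $q$,
\[
\Theta(y)=\theta(r)+O\{\delta(r)\},\qquad W(y)=\theta(r)/2+O\{\delta(r)\},
\]
where $\theta(r)=\int\omega\{\epsilon(r)z_1\}q(z)\diff z\ge c\epsilon(r)^2\ge c\delta(r)^{1/2}$. Hence, outside some ball $B$, we have $W\ge\Theta/3$ and $\Theta\ge cr^{-1/4}$.

Let $\Theta_1$ equal $1$ on $B$ and $\Theta$ elsewhere. Then $\Theta\le\Theta_1\le1$ and $E(1/\Theta_1)<\infty$. Since $W\ge-1$, we also have $\Theta_1\le3W+4\cdot1_B$. Let $b$ be the Lebesgue mean of $w$ on $B$. The function $p$ is bounded below on $B\times B$, so $E\{(w-b)^21_B\}\le C\cE(w)$. Applying \eqref{e:ground} to $w-b$ gives $E\{\Theta_1(w-b)^2\}\le C\cE(w)$. If $E(w)=0$, then
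\[
b^2=\{E(w-b)\}^2\le E(1/\Theta_1)E\{\Theta_1(w-b)^2\}\le C\cE(w).
\]
Therefore $E(\Theta w^2)\le C\cE(w)$, and Lemma~\ref{l:up} applies with $m=n$. \done

\pf{Proof of Theorem~\ref{t:marg}.} Combine Lemmas~\ref{l:wave} and \ref{l:tail}. \done

\pf{Proof of Theorem~\ref{t:gauss}.} Take standardized $u_j$ with $\cE(u_j)\to0$. Let $\beta$ be the uniform density on the unit ball, and put $U_j=\beta*u_j$. If $b$ is the Lipschitz constant of $\log f$, then $\rho(z)=e^{b|z|}(k^2*\beta)(z)$ is bounded and integrable. By Jensen's inequality, for each $r>0$,
\[
\Delta_j\le\iint\rho(y-z)\{u_j(y)-u_j(z)\}^2\min\{f(y),f(z)\}\diff y\diff z\le2\cE(u_j)\sup_{|z|\le r}\frac{\rho(z)}{q(z)}+4\int_{|z|>r}\rho .
\]
Letting $j\to\infty$ and then $r\to\infty$ shows that $\Delta_j\to0$. Apply Lemma~\ref{l:wave}. \done

\pf{Proof of Theorem~\ref{t:quant}.} Put $s(x)=\max(1,\|K\|_\infty)h^{-d}\tau_\infty(k_x)\ge1$. Since $\var(k_x)\le\|k\|_\infty f_h(x)$, the second inequality in \eqref{e:var} gives
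\begin{equation}\label{e:test}
f_h(x)\{A_x(w)-E(w)\}^2\le s(x)\cE(w)\qquad\{w\in L^2(f)\}.
\end{equation}

For $r\ge2$, let $\eta$ equal $1$ on $|y|\le1$ and $0$ on $|y|\ge r$. In between, let it be linear in $|y|$ if $d=1$ and linear in $\log|y|$ if $d=2$. By Condition~\ref{c:var}, $\cE_0(\eta)\le C\int|\nabla\eta|^2$, which is at most $C/r$ and $C/\log r$ in the two cases. Given $S\ge1$, we can therefore choose $r$ so that
\begin{equation}\label{e:cut}
S\cE_0(\eta)\le10^{-4},\qquad Sr^d\le\Phi_d(S).
\end{equation}
Write $\eta_x(y)=\eta(y-x)$ and $N=\int\eta^2\le Cr^d$. For any $u$,
\[
\int\{\eta_x(y)u(y)-\eta_x(z)u(z)\}^2\diff x=N\{u(y)-u(z)\}^2+u(y)u(z)\int\{\eta_x(y)-\eta_x(z)\}^2\diff x .
\]
Bounding $u(y)u(z)$ as in the proof of Lemma~\ref{l:wave}, we obtain
\begin{equation}\label{e:slide}
\int\cE(\eta_xu)\diff x\le N\cE(u)+\cE_0(\eta)E(u^2).
\end{equation}

We first prove \eqref{e:qb}. Take $S=\sup_xs(x)$; we may assume that $S<\infty$ and $a_*>0$. Let $u$ be standardized, and put $J=\int A_x(u)^2f_h(x)\diff x$. The left side in Lemma~\ref{l:local} equals $1-J$, and $M_{2h}\le M_2$. Thus $1-Ca_*^{-2}\cE(u)\le J\le1$. Since $h\le1$, we have $A_x(u)=A_x(\eta_xu)$, and so
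\[
J=\int A_x(u)\{A_x(\eta_xu)-E(\eta_xu)\}f_h(x)\diff x+\int A_x(u)E(\eta_xu)f_h(x)\diff x .
\]
By the Cauchy--Schwarz inequality and \eqref{e:test}--\eqref{e:slide}, the first integral is at most $\{SN\cE(u)\}^{1/2}+10^{-2}$. For the second, \eqref{e:test} gives $|A_x(u)|f_h(x)^{1/2}\le\{S\cE(u)\}^{1/2}$, and
\[
\int f_h(x)^{1/2}|E(\eta_xu)|\diff x\le\Bigl\{\int E(\eta_x^2)\diff x\Bigr\}^{1/2}=N^{1/2}.
\]
Hence $0.99\le Ca_*^{-2}\cE(u)+2\{SN\cE(u)\}^{1/2}$. Taking the infimum over $u$ gives $1/\gamma\le C(a_*^{-2}+Sr^d)$. With \eqref{e:cut}, this proves \eqref{e:qb}.

To prove \eqref{e:qa}, take instead $S=\int s(x)f_h(x)\diff x$. We may assume that $S$ and $E(1/a)$ are finite. Let $w\in L^2(f)$ be nonnegative and vanish on a set $H$ of probability at least $1/2$. Let $X$ have density $f_h$. We find one value of $X$ that has three properties.

First, apply \eqref{e:test} to $\eta_x$, for which $A_x(\eta_x)=1$ when $f_h(x)>0$. The Cauchy--Schwarz inequality and \eqref{e:slide} with $u=1$ give
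\[
\int\{1-E(\eta_x)\}f_h(x)\diff x\le\{S\cE_0(\eta)\}^{1/2}\le0.01 .
\]
By Fubini's theorem, some ball $B$ of radius $r$ has $\pr(X\notin B)\le0.01$. If $|B|$ is its volume, then $\pr\{f_h(X)<0.01/|B|\}\le0.02$. Also $\pr\{s(X)>100S\}\le0.01$. By \eqref{e:test}, with probability at least $0.97$,
\begin{equation}\label{e:p1}
\{A_X(w)-E(w)\}^2\le CSr^d\cE(w).
\end{equation}

Second, let $\bar q(z)=\sup_{|z'|\le1}q(z+z')$, which is integrable because $q$ is bounded and radially decreasing. The set $G=\{x:\bar q*f(x)\le100f_h(x)\int\bar q\}$ satisfies $\pr(X\notin G)\le0.01$. For $x\in G$ and $|y-x|\le1$,
\begin{equation}\label{e:good}
a(y)f(y)\le q*f(y)\le\bar q*f(x)\le Cf_h(x).
\end{equation}
Define the local oscillation
\[
\Omega(x)=f_h(x)^{-2}\iint k_x(y)k_x(z)|w(y)-w(z)|f(y)f(z)\diff y\diff z .
\]
By the Cauchy--Schwarz inequality, $(\int_G\Omega f_h)^2\le T_1T_2$, where
\begin{align*}
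T_1&=\iiint k_x(y)k_x(z)\{w(y)-w(z)\}^2\min\{f(y),f(z)\}\diff y\diff z\diff x,\\
T_2&=\int_Gf_h(x)^{-2}\iint k_x(y)k_x(z)f(y)f(z)\max\{f(y),f(z)\}\diff y\diff z\diff x .
\end{align*}
Since $k*k\le Ch^{-d}q$, we have $T_1\le Ch^{-d}\cE(w)$. Bounding the maximum by the sum and using \eqref{e:good} gives
\[
T_2\le2\int_Gf_h(x)^{-1}\int k_x(y)f(y)^2\diff y\diff x\le CE(1/a).
\]
By Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{e:p2}
\Omega(X)^2\le Ch^{-d}E(1/a)\cE(w).
\end{equation}

Third, $A_X(1_H)$ lies in $[0,1]$ and has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/3$. On this event $A_X(w)\le4\Omega(X)$, because $\Omega(x)\ge A_x(w)A_x(1_H)$.

The three events have a common point. At that point \eqref{e:p1} and \eqref{e:p2} give
\[
\{E(w)\}^2\le T\cE(w),\qquad T=C\{Sr^d+h^{-d}E(1/a)\}.
\]
Now let $w\in L^2(f)$ be arbitrary, with median $b$. Apply the last bound to $(w-b)_+$ and $(b-w)_+$; for each of them, $\cE$ is at most $\cE(w)$. For $|g|\le1$ this gives $|\cov(g,w)|\le2E|w-b|\le4\{T\cE(w)\}^{1/2}$. By \eqref{e:var}, $v_\infty(g)\le48T$. With \eqref{e:cut}, this proves \eqref{e:qa}. \done

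\pf{Proof of Corollary~\ref{cor:quant}.} Lemma~\ref{l:small} gives $1/a_*\le\sup_{h\le1}\tau_\infty^*(h)$. Since $f_h\to f$ almost everywhere, that lemma and Fatou's lemma give $E(1/a)\le\sup_{h\le1}\zeta(h)$. Apply Theorem~\ref{t:quant} with $h=1$, and enlarge $C$. \done

\pf{Proof of Theorem~\ref{t:sharp}.} The Lipschitz constant of $\log f$ is at most $d^{1/2}/L$. Hence $p(y,z)\ge c$ for $|y-z|\le1$, $a_*\ge c$, and $\Theta\le C/L^2$. Let $\beta$ be a fixed smooth probability density supported in the unit ball, and put $\bar w=\beta*w$. Since $\int\beta=1$ and $\int\nabla\beta=0$,
\[
|w(y)-\bar w(y)|^2+|\nabla\bar w(y)|^2\le C\int_{|z-y|\le1}\{w(z)-w(y)\}^2\diff z\le C\Gamma_w(y).
\]
The Poincar\'e inequality for products of two-sided exponential laws \citep{BL} states that $\var(\bar w)\le4L^2E(|\nabla\bar w|^2)$. Therefore $\var(w)\le CL^2\cE(w)$, that is, $\gamma\ge c/L^2$. Lemma~\ref{l:up} applies with $b_1$ and $b_2$ free of $L$ and with $m\le CL^2$. Theorem~\ref{t:flat} gives the upper bounds.

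Finally, $\var(g)$ lies in $(0,1)$ and does not depend on $L$, and $\cE(g)\le C/L^2$. By \eqref{e:var}, $v_\infty(g)\ge\var(g)^2/\cE(g)\ge cL^2$. \done

\pf{Proof of Theorem~\ref{t:stair}.} For $j\ge1$, let $I_j=[(j-1)^2,j^2)$ and $b_j=\{2/q(j^2)\}^{1/2}$. Choose $N_j\ge16$ with $8jb_jN_j^{-1/8}\le2^{-j}$. Let $f=c_j$ on $I_j$, where the $c_j$ are positive and decreasing, $\int f=1$, $c_1\ge1/2$, and
\begin{equation}\label{e:cj}
b_j\exp(j^2N_j)(2c_j|I_j|)^{1/2}\le2^{-j}\qquad(j\ge2).
\end{equation}
Proposals from $I_j$ into $[0,j^2)$ are always accepted, so $a_*\ge q(1)$. We also have $\cE(1_{I_j})\le c_j\int\min(|z|,|I_j|)q(z)\diff z=o(c_j|I_j|)$, so $\gamma=0$.

Let $\cE(w)\le1$, and subtract a constant so that $\int_0^1w=0$. Moves into $I_1$ show that $w(y)^2\le\Gamma_w(y)/q(j^2)$ on $I_j$. Thus $E(w^21_{I_j})\le b_j^2$, and $E|w|\le C$ by \eqref{e:cj}. Averaging over a subinterval of $I_j$ of length one that contains $y$ gives
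\begin{equation}\label{e:wpt}
|w(y)|\le C\Gamma_w(y)^{1/2}+b_jc_j^{-1/2}\qquad(y\in I_j).
\end{equation}

Fix $x$ and $h\le1$, and let $g$ be the positive multiple of $k_x$ with $E(g^2)=1$. Let $m_j$ be the largest absolute value of the affine function $(\log g)'$ on $[0,j^2]$. If $m_j\le N_j$, then $g\le\exp(j^2N_j)\inf_{I_1}g\le2^{1/2}\exp(j^2N_j)$ on $I_j$. By \eqref{e:cj}, $E(g|w|1_{I_j})\le C2^{-j}$.

Suppose instead that $m_j>N_j$. The set in $I_j$ where $|(\log g)'|<m_j^{3/4}$ is an interval of length at most $4j^2m_j^{-1/4}$. Indeed, if it is nonempty, then $(\log g)'$ has slope at least $m_j/(2j^2)$ in absolute value. On the rest of $I_j$ we have $g\le m_j^{-3/4}|g'|$, so the integral of $g$ there is at most $2m_j^{-3/4}\sup_{I_j}g$. Also $\int_{I_j}g^2\ge e^{-2}m_j^{-1}\sup_{I_j}g^2$. With the Cauchy--Schwarz inequality on the short interval, these bounds give
\[
\int_{I_j}g\le8jm_j^{-1/8}\Bigl(\int_{I_j}g^2\Bigr)^{1/2}\le2^{-j}b_j^{-1}c_j^{-1/2}.
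\]
By \eqref{e:wpt}, $E(g|w|1_{I_j})\le CE(g\Gamma_w^{1/2}1_{I_j})+2^{-j}$.

Summing over $j$ gives $E(g|w|)\le C$, and so $|\cov(g,w)|\le C$. By \eqref{e:var}, $v_\infty(g)\le C$. It remains to bound $\var(g)$ below. Put $\mu=E(g)$. Since $(\log g)''\le-1$, for each $y\in[0,1/3)$ we have $|\log(g/\mu)|\ge1/36$ at one of the points $y$, $y+1/3$ and $y+2/3$. Hence $\var(g)\ge c\mu^2$. Since $\var(g)+\mu^2=1$, it follows that $\var(g)\ge c$. Thus $\tau_\infty(K_{h,x})\le C$, uniformly in $x$ and $h\le1$. \done

\end{document}
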